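# Constraint Sets for Which the Directional Stability Theorem Holds on Every Normed Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arutyunov and Izmailov proved their directional stability theorem for constraints $F(\sigma,x)\in Q$ with $x$ in an arbitrary normed space and $Q$ a closed convex set in a finite-dimensional space. We show that, for a closed convex set $Q$ in a normed space $Y$, the theorem holds on all normed domains if and only if $Q$ has finite codimension, that is, $Q$ is compactly epi-Lipschitzian. The same is true of Robinson's stability theorem. If $Y$ is a Banach space, every other $Q$ admits a quadratic constraint whose derivatives are uniformly open at all points, which has exactly one feasible point, and which is infeasible for a dense set of right-hand side perturbations. The theorem also fails on explicit separable domains. When $Y$ is a separable Hilbert space and $Q$ has infinite codimension, it fails on the simple functions with the $L_2$ norm, although it holds on the step functions and on the bounded functions with that norm. When $Y$ is a separable Banach space and $Q$ has infinite codimension, we find the exact threshold on a scale of subspaces of $\ell_1$: it is geometric decay of the error of best $k$-term approximation.

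*Key words:* metric regularity; directional metric regularity; Robinson's constraint qualification; incomplete normed space; finite codimension; sensitivity

*MSC2020 subject classification:* Primary: 49J53, 49K40; secondary: 47J07, 90C31

---

**1. Introduction.** In what follows, $X$ and $Y$ are real normed spaces, and $Q\subset Y$ is nonempty, closed, and convex. Given a topological space $\Sigma$ and a mapping $F\colon\Sigma\times X\to Y$, put $D(\sigma)=\{x\in X\mid F(\sigma,x)\in Q\}$. Fix $\bar\sigma\in\Sigma$ and $\bar x\in D(\bar\sigma)$. The smoothness hypothesis is the following.

(H) The Fréchet derivative $\partial F/\partial x$ exists near $(\bar\sigma,\bar x)$, and both $F$ and $\partial F/\partial x$ are continuous at this point.

Write $\bar q=F(\bar\sigma,\bar x)$ and $A=(\partial F/\partial x)(\bar\sigma,\bar x)$, and let $\bar y\in Y$ satisfy

$$\bar y\in\operatorname{int}(\bar q+\operatorname{im}A-Q).\tag{1}$$

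The conclusion of the *directional stability theorem* is that, for some $c,\delta>0$,

$$\operatorname{dist}(x,D(\sigma))\le c\|F(\sigma,x)-q\|\tag{2}$$

whenever $(\sigma,x,q)\in\Sigma\times X\times Q$ is close enough to $(\bar\sigma,\bar x,\bar q)$ and

$$q-F(\sigma,x)\in\operatorname{cone}B_\delta(\bar y).\tag{3}$$

We say that the theorem is *valid for* $(X,Q)$ if (H) and (1) imply this conclusion for all $\Sigma$, $F$, $\bar\sigma$, $\bar x$, and $\bar y$. For $\bar y=0$, condition (1) is Robinson's constraint qualification (CQ), and (3) is void. One then recovers Robinson's stability theorem [14] (see also Bonnans and Shapiro [3, Theorem 2.87]), which goes back to Lyusternik [12] and Graves [7].

Validity is known in two settings, neither of which contains the other. Arutyunov and Izmailov [1, Theorem 4.1] used Brouwer's theorem to prove it for $\dim Y<\infty$, and they pointed out that $X$ need not be complete. Arutyunov et al. [2] proved it for Banach spaces $X$ and $Y$. Later, Ngai and Théra [13] studied directional regularity without completeness of $Y$, but on a complete domain. Cibulka [6, §5] obtained Lyusternik–Graves theorems with no completeness at all; these provide points with arbitrarily small residual rather than solutions.

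It is natural to ask whether the two settings can be merged, with $Y$ a Banach space and $X$ arbitrary. Incomplete domains are common, for instance when a space of controls carries an integral norm. The contraction principle fails on every incomplete normed space (Borwein [4]), but this does not settle the question. The stability theorem does hold, for all Banach spaces $Y$, on many incomplete domains (Corollary 3.1 below).

We say that $Q$ has *finite codimension* if $\operatorname{int}(Q+K)\ne\varnothing$ for some $K$ that is the convex hull of a finite set. Otherwise, $Q$ has *infinite codimension*. By Borwein et al. [5], the closed convex sets of finite codimension are the compactly epi-Lipschitzian ones. Equivalently, the affine hull of $Q$ is closed and finite codimensional, and $Q$ has nonempty interior relative to it. (Our proofs use only the definition.) Examples are given by finitely many equations together with a cone constraint whose cone has interior points. The set $\{0\}$ in an infinite-dimensional space has infinite codimension, and so does the nonnegative cone in $L_p[0,1]$, $1\le p<\infty$. Finite codimension is a familiar sufficient condition in multiplier rules; see Liu et al. [11] and references therein.

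Our main result is that *the directional stability theorem is valid for $(X,Q)$ with every normed $X$ if and only if $Q$ has finite codimension.* In particular, for equality constraints, the assumption $\dim Y<\infty$ in [1] cannot be relaxed to admit even one infinite-dimensional space. Sufficiency is an adaptation of the classical iteration. The main contribution is necessity, together with the constructions behind it, which to our knowledge are new. All the counterexamples are quadratic, so additional smoothness does not help. For Banach $Y$, neither does uniform openness of the derivatives at all points.

Section 2 collects three lemmas on sets of infinite codimension, and §3 contains the sufficient conditions. The characterization is proved in §4. In §5, we find the exact threshold of validity on a scale of sequence spaces. Section 6 treats controls taking finitely many values, and §7 gives consequences for sensitivity analysis.

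Our notation is as follows. The closed ball with center $x$ and radius $\delta$ is $B_\delta(x)$, $\operatorname{cone}S=\{ts\mid t\ge0,\ s\in S\}$, $R_Q(\bar q)=\operatorname{cone}(Q-\bar q)$, $\mathbf N=\{1,2,\ldots\}$, and $\operatorname{dist}(x,\varnothing)=+\infty$. For a linear operator $A\colon X\to Y$, $\operatorname{reg}A$ is the infimum of those $c$ for which every $y\in Y$ has a preimage of norm at most $c\|y\|$. If $\operatorname{reg}A<\infty$, then (1) holds for every $\bar y$. A mapping is *quadratic* if it has the form $x\mapsto\bar q+Ax+G(x,x)$, with $A$ linear, $G$ bilinear, and both continuous.

Following [1, Definition 5.1], we call $F\colon X\to Y$ *metrically regular* at $\bar x\in F^{-1}(Q)$ *in the direction* $\bar y$ if the conclusion (2), (3) holds for the mapping $(\sigma,x)\mapsto F(x)+\sigma$, with $\Sigma=Y$ and $\bar\sigma=0$. We call $F$ *totally unstable* if $F^{-1}(Q-y)=\varnothing$ for all $y$ in a dense subset of $Y$. Such a mapping is not metrically regular at any feasible point in any direction. To see this, take $x=\bar x$, $q=F(\bar x)$, and a small $\sigma\in-\operatorname{cone}B_\delta(\bar y)$ from the dense subset.

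**2. Auxiliary lemmas.** In a Banach space, infinite codimension has a purely algebraic consequence.

**Lemma 2.1.** *Let $Y$ be a Banach space, let $Q$ have infinite codimension, and let $\bar q\in Q$. Then the cone $W=R_Q(\bar q)$ satisfies*

$$W+E\ne Y\quad\text{for every finite-dimensional subspace }E\subset Y.\tag{4}$$

*Proof.* Let $K$ be a neighborhood of zero in $E$ that is the convex hull of a finite set. The set $V=Q-\bar q+K$ is closed and has empty interior, and $W+E=\bigcup_{n\in\mathbf N}nV$. Apply Baire's theorem. □

The next lemma is the key to necessity. It produces a convex cone that misses $W$ and yet contains a line in every direction. The construction is lexicographic, in the spirit of the theory of semispaces (Klee [9]).

**Lemma 2.2.** *Let $W\ni0$ be a convex cone in $Y$ satisfying (4). Then there exists $C\subset Y\setminus W$, closed under addition and under multiplication by positive numbers, such that for each $a\in Y$ there is $b\in Y$ with $b+\mathbf Ra\subset C$. Any such $C$ is dense in $Y$.*

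*Proof.* Let $\kappa$ be the least cardinality of a set that, together with $W$, generates $Y$ as a convex cone. By (4), $\kappa$ is infinite. Regard $\kappa$ as an initial ordinal, and enumerate such a set as $\{z_\alpha\mid\alpha<\kappa\}$. For $\alpha<\kappa$, let $W_\alpha$ be the convex cone generated by $W$ and $\{z_\beta\mid\beta<\alpha\}$. These cones increase with $\alpha$, and their union is $Y$. By the minimality of $\kappa$, none of them equals $Y$.

Set $h(y)=\min\{\alpha\mid y\in W_\alpha\}$. Then

$$h(ty)=h(y)\quad(t>0),\qquad h(y+y')\le\max\{h(y),h(y')\}.$$

Define
$$C=\{y\in Y\mid h(y)>h(-y)\}.$$
This set is closed under multiplication by positive numbers. It misses $W$, because $h=0$ on $W$. Moreover,

$$y\in C,\quad h(-y')<h(y)\quad\Longrightarrow\quad y+y'\in C.\tag{5}$$

Indeed, $h(-y-y')\le\max\{h(-y),h(-y')\}<h(y)$, while the inequality $h(y)\le\max\{h(y+y'),h(-y')\}$ forces $h(y+y')\ge h(y)$. If $y,y'\in C$ and $h(y')\le h(y)$, then (5) applies. Hence $C+C\subset C$.

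Now fix $a\in Y$, and put $\alpha=\max\{h(a),h(-a)\}$. Since $W_\alpha\ne Y$, there is a least $\beta$ with $z_\beta\notin W_\alpha$. Then $\beta\ge\alpha$, $W_\beta=W_\alpha$, and $h(z_\beta)=\beta+1$. If $-z_\beta\in W_{\beta+1}$, then $-z_\beta=w+tz_\beta$ with $w\in W_\beta$ and $t\ge0$, and so $-z_\beta\in W_\beta$. Thus $h(-z_\beta)\ne h(z_\beta)$. Consequently, one of the vectors $\pm z_\beta$, say $b$, lies in $C$ and has $h(b)>\alpha$. Since $h\le\alpha$ on $\mathbf Ra$, (5) gives $b+\mathbf Ra\subset C$.

Finally, $a+tb=t(b+a/t)\in C$ for all $t>0$, and so $C$ is dense. □

For separable $Y$, we shall use a dual description.

**Lemma 2.3.** *Let $Y$ be a separable Banach space, let $Q$ have infinite codimension, let $\bar q\in Q$, and let $\{a_n\}$ be a dense sequence in $B_1(0)\subset Y$. Then there exist $\mu_j\in Y^*$ and $b_j\in Y$, $j\in\mathbf N$, with $\|\mu_j\|=1$, $\|b_j\|\le2$, and*

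$$\langle\mu_j,b_j\rangle=1,\qquad\langle\mu_j,b_n\rangle=0\quad(n<j),\qquad\langle\mu_j,a_n\rangle=0\quad(n\le j),\tag{6}$$

*and there exists a dense set $C\subset Y$ such that, for every $z\in Y$,*

$$y\in C,\quad z+y\in Q\quad\Longrightarrow\quad\langle\mu_j,z-\bar q\rangle<0\ \text{ for all large }j.\tag{7}$$

*If $Y$ is a Hilbert space, the sequence $\{\mu_j\}$ can be taken orthonormal.*

*Proof.* We proceed by induction on $j$. Put
$$E=\operatorname{span}\{a_1,\ldots,a_j,b_1,\ldots,b_{j-1}\},\qquad Q_j=(Q-\bar q)\cap B_j(0).$$
The convex set $Q_j+E$ is closed, since $Q_j$ is closed and bounded and $\dim E<\infty$. If it contained $B_{5^{-j}}(0)$, this ball would lie in $Q-\bar q+(E\cap B_{j+1}(0))$, and $Q$ would have finite codimension. Hence some point of the ball can be separated from $Q_j+E$. This gives $\mu_j$ of norm one that is at most $5^{-j}$ on $Q_j+E$, and therefore vanishes on $E$.

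Choose $b_j$ with $\|b_j\|\le2$ and $\langle\mu_j,b_j\rangle=1$. In a Hilbert space take $b_j=\mu_j$; then (6) gives orthonormality.

For $y^0=\sum_n4^{-n}b_n$, we have
$$\langle\mu_j,y^0\rangle\ge4^{-j}-2\sum_{n>j}4^{-n}=\tfrac13\,4^{-j}.$$
The set $C=\{a+ty^0\mid a\in\operatorname{span}\{a_n\},\ t>0\}$ is dense. If $z+a+ty^0\in Q$, then $z+a+ty^0-\bar q\in Q_j$ for all large $j$. Thus $\langle\mu_j,z-\bar q\rangle\le5^{-j}-t\,4^{-j}/3<0$ for all large $j$. □

**3. Basic stability theorem: Sufficient conditions.** The iteration of Graves [7] and Robinson [14] needs much less than completeness of $X$. Call a bounded set $M\subset X$ *summable* if $\sum_{k\ge1}2^{-k}\xi^k$ converges in $X$ for every sequence $\{\xi^k\}\subset M$. This is a weak form of the convex series conditions of Jameson [8]. Bounded subsets of finite-dimensional subspaces are summable. So are translates and multiples of summable sets.

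**Theorem 3.1.** *Let (H) hold, and let $\bar y\in Y$. Suppose that, for some summable set $M\subset X$ and some $r>0$,*

$$B_{4r}(\bar y)\subset\bar q+A(M)-Q+B_r(0).\tag{8}$$

*Then there exist $c,\delta>0$ such that (2) holds for all $(\sigma,x,q)\in\Sigma\times X\times Q$ that are close enough to $(\bar\sigma,\bar x,\bar q)$ and satisfy (3).*

*Proof.* Take $R>0$ with $M\subset B_R(0)$. Choose $\delta\in(0,2r]$, with $\delta\le\|\bar y\|/2$ if $\bar y\ne0$. By (H), there are a neighborhood $U$ of $\bar\sigma$ and $\varepsilon>0$ such that
$$\|F(\sigma,x)-\bar q\|\le\frac r4,\qquad\Big\|\frac{\partial F}{\partial x}(\sigma,x)-A\Big\|\le\frac r{2R}\qquad\text{on }U\times B_{2\varepsilon}(\bar x).$$

Let $(\sigma,x,q)$ satisfy (3). We may assume that $q\ne F(\sigma,x)$. By the choice of $\delta$, we can write $q-F(\sigma,x)=tw^0$ with $w^0\in B_\delta(\bar y)$ and $0<t\le\|F(\sigma,x)-q\|/\delta$. If the triple is close enough to $(\bar\sigma,\bar x,\bar q)$, then $\sigma\in U$, $x\in B_\varepsilon(\bar x)$, and
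$$t\le1,\qquad tR\le\varepsilon,\qquad t(\|\bar y\|+2r)\le r/4.$$

Put $t_k=2^{-k}t$, $x^0=x$, and $q^0=q$. We construct $\xi^k\in M$, $q^k\in Q$, and $w^k\in B_{2r}(\bar y)$ such that

$$x^k=x+\sum_{i=1}^kt_i\xi^i,\qquad q^k-F(\sigma,x^k)=t_kw^k.\tag{9}$$

Suppose that (9) holds for some $k\ge0$. Then $x^k\in B_{2\varepsilon}(\bar x)$ and $\|q^k-\bar q\|\le r/2$. Since $2w^k-\bar y\in B_{4r}(\bar y)$, (8) gives
$$2w^k-\bar y=\bar q+A\xi^{k+1}-p+e,\qquad\xi^{k+1}\in M,\quad p\in Q,\quad\|e\|\le r.$$
Set $x^{k+1}=x^k+t_{k+1}\xi^{k+1}$ and $q^{k+1}=q^k+t_{k+1}(p-q^k)\in Q$. By the mean value inequality,
$$F(\sigma,x^{k+1})=F(\sigma,x^k)+t_{k+1}(A\xi^{k+1}+e'),\qquad\|e'\|\le r/2.$$
Therefore,
$$q^{k+1}-F(\sigma,x^{k+1})=t_{k+1}\big(\bar y+(\bar q-q^k)+e-e'\big).$$
The vector in parentheses lies in $B_{2r}(\bar y)$, which completes the induction.

Since $M$ is summable, $\{x^k\}$ converges to some $\tilde x\in X$ with $\|\tilde x-x\|\le Rt$. The mapping $F(\sigma,\cdot)$ is continuous at $\tilde x$, and $Q$ is closed, so (9) gives $\tilde x\in D(\sigma)$. Thus (2) holds with $c=R/\delta$. □

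**Corollary 3.1.** *The directional stability theorem is valid for $(X,Q)$ in each of the following cases.*

(i) *The set $Q$ has finite codimension.*

(ii) *The space $Y$ is complete, and $X=\bigcup_{m\in\mathbf N}S_m$, where for each $m$ and each $\varepsilon>0$ there is a summable $M$ with $S_m\subset M+B_\varepsilon(0)$.*

*Proof.* Put $P=\bar q-Q$. In both cases, we derive (8) from (1).

(i) There are $s>0$ and points $y^0,z^1,\ldots,z^m$ with $B_{4s}(y^0)\subset P+\operatorname{conv}\{z^1,\ldots,z^m\}$. By (1), for a small $\theta\in(0,1)$ there exist $\xi^i\in X$ and $p^i\in P$ such that
$$\bar y=(1-\theta)(A\xi^i+p^i)+\theta(y^0-z^i),\qquad i=1,\ldots,m.$$
If $\|e\|\le4s$, write $y^0+e=p+\sum_i\lambda_iz^i$, with $p\in P$ and convex weights $\lambda_i$. Then
$$\bar y+\theta e=(1-\theta)\sum_i\lambda_i(A\xi^i+p^i)+\theta p.$$
Hence (8) holds with $r=\theta s$ and $M=(1-\theta)\operatorname{conv}\{\xi^1,\ldots,\xi^m\}$.

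(ii) By (1) and Baire's theorem, the closure of some $A(S_m)+P$ contains a ball $B_{4s}(y^0)$. Hence $B_{4s}(y^0)\subset A(M_0)+P+B_s(0)$ for some summable $M_0$. By (1) again, $\bar y=(1-\theta)(A\xi+p)+\theta y^0$ for some $\theta\in(0,1)$, $\xi\in X$, and $p\in P$. Then (8) holds with $r=\theta s$ and $M=(1-\theta)\xi+\theta M_0$. □

Case (i) contains [1, Theorem 4.1], and case (ii) contains the Banach space setting.

**4. Characterization of the constraint sets.** We now show that case (i) of Corollary 3.1 cannot be enlarged.

**Theorem 4.1.** *Let $Y$ be a Banach space, let $Q$ have infinite codimension, and let $\bar q\in Q$. Then there exist a normed space $X$ and a quadratic mapping $F\colon X\to Y$ with $F(0)=\bar q$ such that*

(i) *$\operatorname{reg}F'(x)\le1$ for every $x\in X$;*

(ii) *$F^{-1}(Q)=\{0\}$;*

(iii) *$F^{-1}(Q-y)=\varnothing$ for all $y$ in a dense convex set $C\subset Y$ that is closed under multiplication by positive numbers. In particular, $F$ is totally unstable.*

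*Proof.* By Lemma 2.1, we may apply Lemma 2.2 to $W=R_Q(\bar q)$. Let $C$ be the resulting set. It misses $Q-\bar q$.

Put $S=B_1(0)\times\mathbf N$, where the ball is taken in $Y$. For $s=(a,n)\in S$, put $a_s=a$, and choose $b_s$ with $b_s+\mathbf Ra_s\subset C$. After rescaling, we may assume that $\|b_s\|\le1$. Let $X$ be the space of finitely supported real families $x=(x_s)_{s\in S}$, with the norm $\sum_s|x_s|$. Define

$$F(x)=\bar q+\sum_{s\in S}(x_sa_s+x_s^2b_s).\tag{10}$$

This mapping is quadratic, and $F'(x)\xi=\sum_s\xi_s(a_s+2x_sb_s)$.

Given $x\in X$ and $a\in B_1(0)$, there is $n$ such that $x_s=0$ for $s=(a,n)$. Then $F'(x)$ maps the $s$th unit vector to $a$. This proves (i).

If $x_s\ne0$, the corresponding term in (10) equals $x_s^2(b_s+a_s/x_s)$ and so lies in $C$. Since $C+C\subset C$, we get $F(x)-\bar q\in C$ for all $x\ne0$. For the same reason, $F(x)+y-\bar q\in C$ for all $x\in X$ and $y\in C$. This proves (ii) and (iii). □

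The characterization itself does not require completeness of $Y$.

**Theorem 4.2.** *Let $Y$ be a normed space, and fix $\bar q\in Q$ and $\bar y\in Y$. The following assertions are equivalent.*

(i) *The set $Q$ has finite codimension.*

(ii) *The directional stability theorem is valid for $(X,Q)$ for every normed space $X$.*

(iii) *For every normed space $X$, every quadratic $F\colon X\to Y$ with $F(0)=\bar q$ and $\operatorname{im}F'(0)=Y$ is metrically regular at $0$ in the direction $\bar y$.*

*Proof.* Corollary 3.1 shows that (i) implies (ii), and (iii) is a special case of (ii).

Assume (iii). The proof of Theorem 4.1 used the hypotheses on $Y$ and $Q$ only to obtain (4). Hence (4) must fail, so $R_Q(\bar q)+E=Y$ for some finite-dimensional $E$. The convex set $V=Q-\bar q+K$ from the proof of Lemma 2.1 is then absorbing.

Let $X$ be the linear space $Y$, normed by the Minkowski functional of $U=V\cap(-V)\cap B_1(0)$. The mapping $F(x)=\bar q+x$ is continuous and affine from $X$ onto $Y$. Apply (iii), using the estimate (2) at $x=0$ and $q=\bar q$. For some $\delta>0$ and all small $y\in-\operatorname{cone}B_\delta(\bar y)$, we obtain $\xi\in U$ with $\xi+y\in Q-\bar q\subset V$. All these $y$ lie in $V-U\subset2V$. Thus $V$ has interior points, which gives (i). □

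Taking $\bar y=0$, we see that Robinson's stability theorem holds on all normed domains for exactly the same sets $Q$.

The space built in Theorem 4.1 is far from complete. For equality constraints, the theorem can already fail on a subspace of codimension one in a separable Hilbert space.

**Example 4.1.** Let $Y=\ell_2(\mathbf N\times\mathbf N)$ and $Q=\{0\}$. For $v,w\in\ell_2$, put $v\otimes w=(v_mw_n)\in Y$. Choose a Hamel basis $\{h^i\}_{i\in I}$ of $\ell_2$, with $I\supset\mathbf N$ and $\|h^n\|=4^{-n}$ for $n\in\mathbf N$. Let $\gamma_i(v)$ be the coordinates of $v$ in this basis.

The elements $h^i\otimes h^k$ are linearly independent, so there is a linear functional $\psi$ on $Y$ with $\psi(v\otimes w)=\sum_i\gamma_i(v)\gamma_i(w)$. It is discontinuous, since $\psi(h^n\otimes h^n)=1$. Therefore,
$$X=\Big\{(y,v)\in Y\times\ell_2\ \Big|\ \psi(y)=2\sum_{n\in\mathbf N}2^{-n}\gamma_n(v)\Big\}$$
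is a dense hyperplane in $Y\times\ell_2$. Define $F(y,v)=y+v\otimes v$. On $X$, we have
$$\psi(F(y,v))\ge\sum_{n\in\mathbf N}\big(2\cdot2^{-n}\gamma_n(v)+\gamma_n(v)^2\big)\ge-\sum_{n\in\mathbf N}4^{-n}=-\tfrac13.$$
So $F(x)+z=0$ has no solution if $\psi(z)>1/3$. These $z$ are dense in $Y$, and $F$ is totally unstable.

Nevertheless, $\operatorname{reg}F'(y,v)\le1$ at every point of $X$. Given $z\in Y$, take $n$ so large that $\gamma_n(v)=0$, and put
$$w=2^{n-1}\psi(z)h^n,\qquad\eta=z-v\otimes w-w\otimes v.$$
Then $\psi(\eta)=\psi(z)$, so $(\eta,w)\in X$. Moreover, $F'(y,v)(\eta,w)=z$, and $(\eta,w)\to(z,0)$ as $n\to\infty$.

**5. Sequence spaces: The exact threshold.** For separable Banach spaces $Y$, one explicit domain serves all sets of infinite codimension.

For $x\in\ell_1$, let $x_1^*\ge x_2^*\ge\cdots$ be the nonincreasing rearrangement of the numbers $|x_n|$, and put $\tau_k(x)=\sum_{i>k}x_i^*$ for $k\ge0$. This is the distance from $x$ to the vectors with at most $k$ nonzero entries. Hence $\tau_{k+j}(x+x')\le\tau_k(x)+\tau_j(x')$. Given a positive nonincreasing sequence $\rho=\{\rho_k\}$ tending to zero, define
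$$S_m=\{x\in\ell_1\mid\|x\|\le m,\ \ \tau_{mk}(x)\le m\rho_k\ \ \forall\,k\in\mathbf N\},\qquad X_\rho=\bigcup_{m\in\mathbf N}S_m.$$
Since $S_m+S_n\subset S_{m+n}$, the set $X_\rho$ is a linear subspace of $\ell_1$. It contains all finitely supported vectors, and we give it the norm of $\ell_1$.

**Theorem 5.1.** (i) *If $\liminf_k\rho_k^{1/k}>0$, then the directional stability theorem is valid for $(X_\rho,Q)$ for every Banach space $Y$ and every closed convex $Q\subset Y$.*

(ii) *Let $\liminf_k\rho_k^{1/k}=0$. Let $Y$ be a separable Banach space, let $Q$ have infinite codimension, and let $\bar q\in Q$. Then there exists a totally unstable quadratic $F\colon X_\rho\to Y$ with $F(0)=\bar q$ and $\operatorname{reg}F'(0)\le1$.*

(iii) *If, in addition, $\rho_k\le\exp(-k!)$ for infinitely many $k$, then $F$ in* (ii) *can be chosen with $\operatorname{reg}F'(x)\le1$ for all $x\in X_\rho$.*

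*Proof.* (i) Choose $s\in\mathbf N$ with $\rho_k\ge2^{-sk}$ for all $k$. Let $M_N$ consist of the vectors of norm at most $N$ that have at most $N$ nonzero entries. If $\xi^i\in M_N$, then the sum $\xi=\sum_i2^{-i}\xi^i$, taken in $\ell_1$, satisfies $\|\xi\|\le N$ and $\tau_{Nsk}(\xi)\le N2^{-sk}\le N\rho_k$. Hence $\xi\in S_{Ns}$, and $M_N$ is summable in $X_\rho$. Since $S_m\subset M_{mk}+B_{m\rho_k}(0)$ for all $k$, Corollary 3.1(ii) applies.

For (ii) and (iii), take $a_n$, $b_n$, and $\mu_j$ from Lemma 2.3. We first refine the standard representation of $Y$ as a quotient of $\ell_1$ (see Lindenstrauss and Tzafriri [10]).

*Claim. If $c_n-a_n\to0$, then for every $\rho$ the operator $T\xi=\sum_n\xi_nc_n$ on $X_\rho$ has $\operatorname{reg}T\le1$.*

Let $y^0\in Y$ and $\varepsilon>0$. Every unit vector is an accumulation point of $\{c_n\}$. So we can choose distinct indices $n_1,n_2,\ldots$ such that the vectors
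$$y^k=y^{k-1}-\|y^{k-1}\|c_{n_k}$$
satisfy $\|y^k\|\le\varepsilon2^{-k}\rho_k$. Put $\xi_{n_k}=\|y^{k-1}\|$, and let the other entries of $\xi$ be zero. Then $\tau_k(\xi)\le\sum_{i\ge k}\|y^i\|\le\varepsilon\rho_k$ for $k\ge1$, so $\xi\in X_\rho$. Also $T\xi=y^0$ and $\|\xi\|\le\|y^0\|+\varepsilon\rho_1$. This proves the claim.

By (7), a mapping $F$ is totally unstable if no $x$ in its domain satisfies

$$\langle\mu_j,F(x)-\bar q\rangle<0\quad\text{for all large }j.\tag{11}$$

For a fixed $x$ with infinite support, we write $\tau_k=\tau_k(x)>0$. We let $I_k$ be a set of $k$ indices at which the largest values of $|x_n|$ occur.

(ii) Enumerate the pairs $(i,n)$ with $1\le i\le n$ by

$$p(i,n)=n(n+1)/2-i+1.\tag{12}$$

This orders the pairs by increasing $n$ and then by decreasing $i$. Note that $p(i,n)\ge n$. Put
$$d_p=(1+\langle\mu_{2p-1},b_{2p}\rangle)\,b_{2p-1}-b_{2p}.$$
Then $\|d_p\|\le8$, and (6) gives
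$$\langle\mu_{2p-1},d_p\rangle=1,\qquad\langle\mu_{2p},d_p\rangle=-1,\qquad\langle\mu_j,d_p\rangle=0\quad(j>2p).$$
Define

$$F(x)=\bar q+\sum_nx_na_n+\sum_{i\le n}x_ix_n\,d_{p(i,n)}.\tag{13}$$

By the claim, $\operatorname{reg}F'(0)\le1$.

Suppose that $x$ satisfies (11). Its support is infinite, since otherwise the left-hand side of (11) vanishes for large $j$. Let $i$ be the least index in the support. Take $k$ so large that $i\in I_k$, and put $n=\max I_k$ and $p=p(i,n)$. Choose $j\in\{2p-1,2p\}$ with $\langle\mu_j,x_ix_nd_p\rangle=|x_ix_n|$. Note that $j\ge n\ge k$.

Among the pairs with both indices in $I_k$, the pair $(i,n)$ comes last. Hence $\mu_j$ annihilates every other term of the sums in (13) that involves only indices from $I_k$. The terms involving an index outside $I_k$ have total norm at most $(1+8\|x\|)\tau_k$. Thus
$$\langle\mu_j,F(x)-\bar q\rangle\ge|x_i|\,x_k^*-(1+8\|x\|)\tau_k.$$

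By (11), there is $c>0$ with $\tau_k\ge cx_k^*$ for all large $k$. After decreasing $c$, this holds for all $k\ge1$. Since $x_k^*=\tau_{k-1}-\tau_k$, we obtain

$$\tau_k\ge\gamma^k\tau_0\quad\forall\,k,\qquad\text{where }\gamma=c/(1+c).\tag{14}$$

If $x\in S_m$, then $m\rho_k\ge\gamma^{mk}\tau_0$ for all $k$. This contradicts the assumption on $\rho$.

(iii) This time, define
$$F(x)=\bar q+\sum_n(x_na_n+x_n^2b_n).$$
The claim, applied with $c_n=a_n+2x_nb_n$, gives $\operatorname{reg}F'(x)\le1$ for all $x$.

Suppose that $x\in S_m$ satisfies (11). As before, its support is infinite. For $j=\max I_k\ge k$, (6) yields
$$\langle\mu_j,F(x)-\bar q\rangle\ge(x_k^*)^2-(1+2\|x\|)\tau_k.$$
Hence $\tau_k\ge c(x_k^*)^2$ for some $c>0$ and all $k\ge1$. It follows that
$$\tau_{k-1}^2\le2\tau_k^2+2(x_k^*)^2\le\tau_k/\gamma,\qquad\text{where }\gamma=(2\tau_0+2/c)^{-1}.$$
By induction, $\gamma\tau_k\ge(\gamma\tau_0)^{2^k}$. Since $\tau_{mk}\le m\rho_k$, we get $\log(1/\rho_k)=O(2^{mk})$. This again contradicts the assumption on $\rho$. □

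**Remark 5.1.** The proof gives a lower bound that is meaningful in the complete space $\ell_1$ as well. The mapping (13) is defined on $\ell_1$ and does not depend on $\rho$. By the claim, its linearized equation has solutions for which $\tau_k$ decays at any prescribed rate. By (i), the inclusion $F(x)+y\in Q$ has, for each small $y$, a solution for which $\tau_k$ decays geometrically. By (7) and (14), for a dense set of $y$, no solution decays faster than geometrically. In this sense, the geometric series in the Graves iteration cannot be improved.

**6. Applications: Controls taking finitely many values.** Consider three spaces of functions on $[0,1]$, all with the $L_2$ norm:
$$X_{\rm step}\subset X_{\rm simple}\subset X_{\rm bounded}.$$
They consist, respectively, of the piecewise constant functions with finitely many jumps, the measurable functions taking finitely many values, and the bounded measurable functions. Functions equal almost everywhere are identified. The three spaces have the same completion, and the stability theorem fails only on the middle one.

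**Theorem 6.1.** (i) *The directional stability theorem is valid for $(X_{\rm step},Q)$ and for $(X_{\rm bounded},Q)$, for every Banach space $Y$ and every closed convex $Q\subset Y$.*

(ii) *Let $Y$ be a separable Hilbert space, let $Q$ have infinite codimension, and let $\bar q\in Q$. Then there exists a totally unstable quadratic $F\colon X_{\rm simple}\to Y$ with $F(0)=\bar q$ and $\operatorname{reg}F'(0)\le\sqrt3$.*

*Proof.* (i) The step functions with at most $m$ jumps and with $|u|\le m$ form a totally bounded set in $L_2$, and finite sets are summable. In $X_{\rm bounded}$, the set $\{u\mid|u|\le m\}$ is itself summable. In both cases, Corollary 3.1(ii) applies.

(ii) Let $r_1,r_2,\ldots$ be the Rademacher functions. We use Khintchine's inequalities (see [10]) in the form

$$\Big\|\sum_n\alpha_nr_n\Big\|_{L_4}\le3^{1/4}\|\alpha\|_{\ell_2},\qquad\|\alpha\|_{\ell_2}\le\sqrt3\,\Big\|\sum_n\alpha_nr_n\Big\|_{L_1}.\tag{15}$$

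The first follows by expanding the fourth power, and the second follows from the first by Hölder's inequality.

Let $\hat u_1,\hat u_2,\ldots$ be the coefficients of $u$ in the orthonormal Haar basis, in its usual order. Let $E_mu$ be obtained by averaging $u$ over the dyadic intervals of length $2^{-m}$. Then
$$\varepsilon_m:=\|u-E_mu\|_{L_2}=\Big(\sum_{n>2^m}\hat u_n^2\Big)^{1/2}\to0.$$

Take the orthonormal sequence $\{\mu_j\}$ from Lemma 2.3. Let $\nu_1,\nu_2,\ldots$ be an orthonormal basis (possibly finite or empty) of its orthogonal complement. With $p(i,n)$ as in (12), define
$$Au=\sum_j\langle u,r_{4j}\rangle\mu_j+\sum_i\langle u,r_{4i-2}\rangle\nu_i,$$
$$F(u)=\bar q+Au+\sum_{i\le n}\hat u_i\hat u_n\big(\mu_{2p(i,n)-1}-\mu_{2p(i,n)}\big).$$
By orthonormality, $F$ is quadratic on $L_2$, and $F'(0)=A$.

We first show that $\operatorname{reg}A\le\sqrt3$ on $X_{\rm simple}$, by a standard bang-bang argument. Let $y\ne0$, and put $h=\sqrt3\|y\|$. To solve $Au=y$, it suffices to satisfy equations $\langle u,r_{2n}\rangle=c_n$, $n\in\mathbf N$, where $\sum_nc_n^2=\|y\|^2$. Let $\mathscr G$ be the $\sigma$-algebra generated by the functions $r_{2n}$. By the second inequality in (15) and the Hahn–Banach theorem in $L_1(\mathscr G)$, these equations have a $\mathscr G$-measurable solution $g$ with $|g|\le h$.

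The function $\zeta=\sum_k2^{-k}r_{2k-1}$ is uniformly distributed on $[-1,1]$ and independent of $\mathscr G$. Set $u=h$ where $h\zeta<g$, and $u=-h$ elsewhere. The conditional expectation of $u$ given $\mathscr G$ is $g$. Thus $u$ is simple, $Au=y$, and $\|u\|_{L_2}=h$.

Next, we show that for each simple $u$ there is $c>0$ such that

$$\sum_{n>m}\langle u,r_n\rangle^2\le c\,\varepsilon_m^3\qquad\forall\,m.\tag{16}$$

Choose $\gamma>0$ so that distinct values of $u$ differ by at least $\gamma$. On each dyadic interval of length $2^{-m}$, replace $E_mu$ by a nearest value of $u$, and call the result $u^m$. The function $w=u-u^m$ satisfies $|w|\le2|u-E_mu|$, and at each point either $w=0$ or $|w|\ge\gamma$. Hence
$$\int_0^1|w|^{4/3}\le\gamma^{-2/3}\int_0^1w^2\le4\gamma^{-2/3}\varepsilon_m^2.$$
For $n>m$, we have $\langle u,r_n\rangle=\langle w,r_n\rangle$. By Hölder's inequality and the first inequality in (15), the left-hand side of (16) is at most $\sqrt3\,\|w\|_{L_{4/3}}^2$. This gives (16) with $c=8\sqrt3/\gamma$.

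Finally, suppose that a simple $u$ satisfies (11). Then $u\ne0$, so we can fix $i$ with $\hat u_i\ne0$. For all large $n$, (11) with $j=2p-1$ and $j=2p$, where $p=p(i,n)$, reads
$$\langle u,r_{8p-4}\rangle+\hat u_i\hat u_n<0,\qquad\langle u,r_{8p}\rangle-\hat u_i\hat u_n<0.$$
Whatever the sign of $\hat u_i\hat u_n$, it follows that
$$\hat u_i^2\hat u_n^2<\langle u,r_{8p-4}\rangle^2+\langle u,r_{8p}\rangle^2.$$
Sum these inequalities over $n>2^m$, with $m$ large. The indices on the right are all distinct and exceed $m$, so (16) gives $\hat u_i^2\varepsilon_m^2<c\,\varepsilon_m^3$. This is impossible for large $m$, because $\varepsilon_m\to0$. Thus no simple function satisfies (11), and by (7), $F$ is totally unstable. □

**Remark 6.1.** Assertion (ii) remains true, with the same $F$, when $X_{\rm simple}$ carries the $L_p$ norm with $2\le p\le\infty$. These norms dominate the $L_2$ norm, and the solution of $Au=y$ constructed above has constant modulus.

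**7. Applications: Limits of sensitivity analysis.** In [1, §§6 and 7], the directional stability theorem is used to construct feasible arcs and to bound the optimal value from above. Our last statement shows that these conclusions themselves fail in infinite codimension. Consider the problem

$$\text{minimize}\quad f(x)\qquad\text{subject to}\quad F(x)+\sigma\in Q,\tag{17}$$

with parameter $\sigma\in Y$. Let $v(\sigma)$ be its optimal value, equal to $+\infty$ when the problem is infeasible.

**Proposition 7.1.** *Let $Y$ be a Banach space, and let $Q$ have infinite codimension. Then there exist a normed space $X$, a functional $f\in X^*$, and a quadratic $F\colon X\to Y$ such that $\bar x=0$ is the unique solution of (17) for $\sigma=0$, Robinson's CQ holds at $\bar x$, and*

(i) *for all $d$ in a dense subset of $Y$, $v(td)=+\infty$ for every $t>0$;*

(ii) *the equation $\lambda_0f+F'(0)^*\lambda=0$, with $(\lambda_0,\lambda)\in\mathbf R\times Y^*$, has only the zero solution.*

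*Proof.* Take $X$, $F$, and $C$ from the proof of Theorem 4.1. For $\sigma=0$, the only feasible point is $0$, and $F'(0)$ is onto. Assertion (i) holds for all $d\in C$.

Put $f(x)=x_s$ for $s=(0,1)\in S$. The $s$th unit vector lies in the kernel of $F'(0)$, and $f$ equals $1$ on it. So the equation in (ii) forces $\lambda_0=0$. Then $\lambda=0$, because $F'(0)$ is onto. □

Robinson's CQ implies the directional regularity condition of [1] in every direction, and the set $Q=\{0\}$ has the conicity property required there. Hence, as long as $X$ is an arbitrary normed space, neither the distance estimate of [1, Lemma 6.1] nor the upper bound of [1, Theorem 7.1] extends to equality constraints with values in any infinite-dimensional Banach space.

**References**

[1] Arutyunov, A. V., A. F. Izmailov. 2006. Directional stability theorem and directional metric regularity. *Math. Oper. Res.* **31** 526–543.

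[2] Arutyunov, A. V., E. R. Avakov, A. F. Izmailov. 2007. Directional regularity and metric regularity. *SIAM J. Optim.* **18** 810–833.

[3] Bonnans, J. F., A. Shapiro. 2000. *Perturbation Analysis of Optimization Problems*. Springer-Verlag, New York.

[4] Borwein, J. M. 1983. Completeness and the contraction principle. *Proc. Amer. Math. Soc.* **87** 246–250.

[5] Borwein, J., Y. Lucet, B. Mordukhovich. 2000. Compactly epi-Lipschitzian convex sets and functions in normed spaces. *J. Convex Anal.* **7** 375–393.

[6] Cibulka, R. 2023. On almost regular mappings. arXiv:2307.07274.

[7] Graves, L. M. 1950. Some mapping theorems. *Duke Math. J.* **17** 111–114.

[8] Jameson, G. J. O. 1972. Convex series. *Proc. Cambridge Philos. Soc.* **72** 37–47.

[9] Klee, V. L. 1956. The structure of semispaces. *Math. Scand.* **4** 54–64.

[10] Lindenstrauss, J., L. Tzafriri. 1977. *Classical Banach Spaces I: Sequence Spaces*. Springer-Verlag, Berlin.

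[11] Liu, X., Q. Lü, H. Zhang, X. Zhang. Verifiable constraint qualifications for infinite-dimensional optimization problems and their applications to optimal control problems. arXiv:2102.00652.

[12] Lyusternik, L. A. 1934. On conditional extrema of functionals. *Mat. Sb.* **41** 390–401.

[13] Ngai, H. V., M. Théra. 2015. Directional metric regularity of multifunctions. *Math. Oper. Res.* **40** 969–991.

[14] Robinson, S. M. 1976. Stability theory for systems of inequalities, Part II: Differentiable nonlinear systems. *SIAM J. Numer. Anal.* **13** 497–513.
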